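# The Cost of Learning the Learning Rate in Bayesian Online Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jun and Ohn (2026) aggregate finitely many Bayesian online learners and leave continuous families of learning rates as an open direction. We determine what can be achieved for their conformal learner, Bayes-ACI, which has a learning rate $\eta$ and a Gaussian smoothing scale $\tau$. Against the best $\eta\in(0,\bar\eta]$ in hindsight, the minimax mean-loss regret is of order $\log T$ if $\bar\eta\tau\le2\sqrt{2\pi}$. Above this threshold, and for a sufficiently wide score range, every prediction method has linear regret. We also find the order of the slope. With $\varepsilon=\bar\eta\tau/\sqrt{2\pi}-2>0$, the minimax regret per round is of order $\tau\varepsilon$ for mixtures of the experts and $\tau\varepsilon^2/(1+\varepsilon)$ for unrestricted predictors. Above the threshold, no grid of subexponential size approximates the continuum, and annealed-loss aggregation can also have linear regret.

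## 1 Introduction

An online learner must be given a learning rate before the data reveal which rate is suitable. A common remedy is to run several copies of the learner and combine them by exponential weights. Jun and Ohn (2026) develop this approach for Bayesian update rules. With $K$ experts, their regret is $O(\sqrt{T\log K})$ under the mean-loss and $O(\log K)$ under the annealed-loss. One of their applications is Bayes-ACI, a Gaussian-smoothed form of adaptive conformal inference (ACI; Gibbs and Candès, 2021).

These guarantees concern the best rate on a prespecified grid, and their concluding section proposes an extension to continuous families. For one real parameter, it is natural to expect that a polynomially fine grid will suffice. But the learning rate enters every update, so a small change in it may be amplified over time. Such sensitivity does not by itself imply large regret, since a sensitive expert may simply predict badly. The question is whether some expert can use it to outperform every online method.

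We answer this question for Bayes-ACI. The answer depends on the product of the largest learning rate and the smoothing scale. We establish the following.

- For $\bar\eta\tau\le2\sqrt{2\pi}$, the minimax mean-loss regret against the whole continuum is $\Theta(\log T)$. This improves on the $\sqrt T$ dependence of the finite-grid guarantee, against a stronger benchmark.
- For $\bar\eta\tau>2\sqrt{2\pi}$ and a sufficiently wide score range, every method has linear regret, even against an arbitrarily short interval of rates.
- We prove upper and lower bounds of matching order for the slope. It vanishes linearly at the threshold for mixtures of experts, and quadratically for unrestricted predictors.

Section 2 gives background and related work. Section 3 defines the problem, and Section 4 states the regret bounds. Section 5 applies them to finite grids, the annealed-loss and online gradient descent. Section 6 concludes. The proofs are in the appendices.

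## 2 Preliminaries

### 2.1 Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\mathsf N(m,\tau^2)$ for a normal law, and $x_+=\max\{x,0\}$. The miscoverage level is $\alpha\in(0,1)$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, whose dependence is specified where they are used.

### 2.2 Bayes-ACI

At round $t$, the learner announces a distribution $q_t$ for a conformal threshold and then observes a score $r_t\in[0,R]$. Its mean-loss is

$$
L_t(q_t)=\mathbb E_{\theta\sim q_t}[\ell_\alpha(\theta,r_t)],\qquad
\ell_\alpha(\theta,r)=\alpha(\theta-r)_++(1-\alpha)(r-\theta)_+ .
$$

Fix $\tau>0$. The Bayes-ACI expert with learning rate $\eta$ announces $q_{t,\eta}=\mathsf N(\psi_t(\eta),\tau^2)$, where

$$
\psi_{t+1}(\eta)=\psi_t(\eta)+\eta\tau^2\left\{\Phi\left(\frac{r_t-\psi_t(\eta)}{\tau}\right)-\alpha\right\}. \tag{1}
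$$

All experts start from the same $\psi_1\in(\tau z_\alpha,R+\tau z_\alpha)$. Such a starting point meets the initial condition of Jun and Ohn (2026, Section 5) for every $\eta$.

### 2.3 Online expert aggregation

We use two standard facts (Cesa-Bianchi and Lugosi, 2006, Sections 2.2 and 3.3). Given a prior $\pi$ on experts and a rate $\lambda>0$, exponential weights are $\omega_t\propto\exp(-\lambda\sum_{s<t}\ell_s)\,\pi$. If the experts' losses in each round lie in an interval of length $b$, then

$$
\sum_{t=1}^T\int\ell_t\,d\omega_t\le-\frac1\lambda\log\int e^{-\lambda\sum_{t\le T}\ell_t}\,d\pi+\frac{\lambda b^2T}{8}. \tag{2}
$$

For $K$ experts, a uniform prior and a tuned rate give regret at most $b\sqrt{T\log(K)/2}$. Second, if $K$ experts make point predictions under $\mu$-exp-concave losses, their weighted average with $\lambda=\mu$ has regret at most $\mu^{-1}\log K$.

### 2.4 Further related work

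**Online conformal inference.** AgACI (Zaffran et al., 2022) and DtACI (Gibbs and Candès, 2024) aggregate finitely many step sizes. The dynamic regret bound of DtACI uses a geometric grid to approximately optimize an *upper bound* on the experts' losses. Our benchmark is the smallest *realized* loss over all rates. Gui, Barber and Ma (2026) study a different phase transition, in the cost of enforcing long-run coverage.

**Learning a learning rate.** Koolen, van Erven and Grünwald (2014) compete with the regret of Hedge over a range of rates, up to polylogarithmic factors. Gupta and Roughgarden (2017) learn gradient descent step sizes from independent problem instances by discretization. They also prove linear regret for a one-parameter family of greedy heuristics, and we borrow their idea of nested parameter intervals. Their adversary chooses a new instance with discontinuous performance in every round. Ours chooses only a scalar input to the smooth recursion (1). Selecting an expert by the sign of a random block sum is a standard device; see Ben-David, Pál and Shalev-Shwartz (2009).

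**Stability of gradient descent.** A gradient step on an $H$-smooth convex function is nonexpansive for step sizes at most $2/H$ (see, e.g., Hardt, Recht and Singer, 2016). This boundary is often called the edge of stability (Cohen et al., 2021), and large steps can produce chaotic iterates (Kong and Tao, 2020). Our threshold is this boundary for the smoothed pinball loss. The contribution here is to identify its consequences for minimax regret.

## 3 Expert aggregation over a continuum of learning rates

### 3.1 Two types of learners

For a largest rate $\bar\eta>0$, the regret is

$$
\mathcal R_T=\sum_{t=1}^TL_t(q_t)-\inf_{0<\eta\le\bar\eta}\sum_{t=1}^TL_t(q_{t,\eta}).
$$

An *aggregator* announces $q_t=\int q_{t,\eta}\,\omega_t(d\eta)$, where $\omega_t$ is any probability measure on $(0,\bar\eta]$ determined by past scores. A *predictor* may announce any distribution determined by past scores. Predictors include point thresholds, posterior means and mixtures over several smoothing scales. Both types may know $T$ and all parameters. Define

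$$
V_T=\inf_{\text{aggregators}}\ \sup_{r\in[0,R]^T}\mathcal R_T,\qquad
U_T=\inf_{\text{predictors}}\ \sup_{r\in[0,R]^T}\mathcal R_T .
$$

Then $U_T\le V_T$. Randomization does not help, because $L_t$ is linear in $q_t$.

### 3.2 Stable and unstable rates

The derivative of the update (1) with respect to $\psi_t$ is $1-\eta\tau\phi((r_t-\psi_t)/\tau)$. It lies in $[-1-\varepsilon,1]$, where

$$
\varepsilon:=\frac{\bar\eta\tau}{\sqrt{2\pi}}-2 .
$$

We call the family *stable* if $\varepsilon\le0$ and *unstable* otherwise.

## 4 Regret bounds for the continuum of Bayes-ACI experts

### 4.1 Logarithmic regret for stable rates

**Theorem 1 (Minimax regret; stable rates).** *If $\bar\eta\tau\le2\sqrt{2\pi}$, then*

$$
V_T\asymp\log T\qquad\text{as }T\to\infty,
$$

*with constants depending on $(\alpha,R,\tau,\bar\eta,\psi_1)$.*

The upper bound uses the curvature that Gaussian smoothing gives the loss on a bounded range. We average the means of the experts on a fine grid, and then follow an expert in the continuum whose mean equals that average. The resulting constant is exponential in $(R/\tau)^2$. Theorem 2 gives an alternative bound that is linear in $R$.

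### 4.2 Linear regret for unstable rates

**Theorem 2 (Upper bounds; all rates).** *There is an absolute constant $C$ such that, for all parameters and all $T\ge2$,*

$$
\begin{aligned}
V_T&\le C\tau\varepsilon_+T+C(R+\bar\eta\tau^2)\sqrt{T\log T},\\
U_T&\le C\tau\frac{\varepsilon_+^2}{1+\varepsilon_+}T+C(R+\bar\eta\tau^2)\sqrt{T\log T}.
\end{aligned}
$$

Our main result is that both linear terms are necessary.

**Theorem 3 (Lower bounds; unstable rates).** *There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that the following hold for every $\varepsilon>0$, with some $C_0$ independent of $T$.*

*(i) If $R\ge C_\alpha\tau(\varepsilon+\varepsilon^{-2})$, then*

$$
V_T\ge c_\alpha\tau\varepsilon T-C_0 .
$$

*This bound holds for every learner that announces mixtures of the laws $\mathsf N(m,\tau^2)$, $m\in\mathbb R$.*

*(ii) If $R\ge C_\alpha\tau(\varepsilon+\varepsilon^{-6})$, then*

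$$
U_T\ge c_\alpha\tau\frac{\varepsilon^2}{1+\varepsilon}T-C_0 .
$$

*Both bounds remain true, with a different $C_0$, if the benchmark is restricted to any nondegenerate interval of rates with right endpoint $\bar\eta$.*

Thus sublinear regret is attainable for every score range if and only if $\bar\eta\tau\le2\sqrt{2\pi}$.

### 4.3 Discussion

Write $A=\bar\eta\tau^2$ for the largest step size in (1). The stability condition reads

$$
\tau\ge\frac{A}{2\sqrt{2\pi}},
$$

so it specifies how much smoothing is needed to tune step sizes up to $A$. The conformal experiments of Jun and Ohn (2026) have $\eta\tau\le0.128$ and are stable. Their ACI limit, in which $\tau\to0$ with $A$ fixed, is unstable. In that limit, both slopes are of order $A$ whenever $R/A$ exceeds a constant depending on $\alpha$.

Here is the idea behind the two exponents, for $\tau=1$ and small $\varepsilon$. Consider a group of experts whose means are within about $\sqrt\varepsilon$ of one another. A score at the center of the group multiplies its width by about $1+\varepsilon$, so about $1/\varepsilon$ such scores triple the width. Distant scores leave the width almost unchanged. After $n$ random distant scores, one end of the group has gained about $\sqrt{\varepsilon n}$ by chance. We retain that end and repeat.

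The scores can be randomized so that the center is always the optimal mean. An aggregator then has no advantage over the center, and $n\asymp1/\varepsilon$ gives regret of order $\varepsilon$ per round. A point predictor saves a constant on each central score by omitting the smoothing. To overcome this saving we need $n\asymp\varepsilon^{-3}$, which gives $\varepsilon^2$ per round.

## 5 Applications

### 5.1 Finite grids

In the stable case, $T^2$ equally spaced rates approximate the best cumulative loss within $\bar\eta\tau^2$; see (5) below. In the unstable case, an error of $o(T)$ requires exponentially many rates.

**Corollary 4 (Approximation error of a grid).** *Under the condition of Theorem 3(i), for any $K$ rates in $(0,\bar\eta]$, there is a score sequence on which the cumulative loss of each of these experts exceeds the infimum over $(0,\bar\eta]$ by at least*

$$
c_\alpha\tau\varepsilon T-C_0-(R+2\bar\eta\tau^2)\sqrt{T\log(K)/2}.
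$$

### 5.2 Annealed-loss aggregation

Let $V_T^\Lambda$ be defined as $V_T$, with $L_t$ replaced by the annealed-loss $\Lambda_t(q)=-\gamma^{-1}\log\mathbb E_{\theta\sim q}[e^{-\gamma\ell_\alpha(\theta,r_t)}]$. Against $K$ experts, regret $\gamma^{-1}\log K$ is attainable for every $\gamma>0$ (Jun and Ohn, 2026, Theorem 3).

**Corollary 5 (Regret bounds; annealed-loss).** *If $\varepsilon\le0$, then $V_T^\Lambda\le2\gamma^{-1}\log T+\bar\eta\tau^2$. Under the condition of Theorem 3(i), there is $c'_\alpha>0$ such that $V_T^\Lambda\ge c_\alpha\tau\varepsilon T/2-C_0$ whenever $0<\gamma\le c'_\alpha\tau\varepsilon/R^2$.*

### 5.3 Online gradient descent

**Corollary 6 (Best step size in hindsight).** *Consider convex, $1$-Lipschitz, $H$-smooth losses on $\mathbb R^d$. Let the experts run projected online gradient descent on a compact convex set $\mathcal K$, from a common point, with constant step sizes in $(0,A]$. If $AH\le2$, regret $\operatorname{diam}(\mathcal K)\sqrt{T\log T}+A$ is attainable. If $AH>2$, there are an interval $\mathcal K\subset\mathbb R$ and a starting point for which every learner has worst-case regret $\Omega(T)$.*

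## 6 Conclusion

**Summary.** Aggregation of Bayes-ACI experts extends to a continuum of learning rates, for all score ranges, exactly up to $\bar\eta\tau=2\sqrt{2\pi}$. Up to this point its cost is logarithmic. Beyond it the cost is linear, with a slope whose order depends on whether the learner must mix the experts.

**Future work.** Theorem 3 needs a wider score range as $\varepsilon\downarrow0$. For a fixed large $R/\tau$, applying part (i) to a smaller $\bar\eta$ if necessary gives linear regret for all $\varepsilon\gtrsim\sqrt{\tau/R}$. We do not determine the behavior in the remaining window. Annealed-loss regret for unstable rates and large $\gamma$ is also open, as is attaining Theorem 1 together with long-run coverage of the aggregate.

## Appendix A. Proofs for Section 4

Dividing scores, means and losses by $\tau$ reduces the problem to $\tau=1$, with learning rate $\kappa=\eta\tau$. We use this normalization throughout and write

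$$
\bar\kappa=\bar\eta\tau=(2+\varepsilon)/\phi(0).
$$

Then $L_t(\mathsf N(m,1))=M(r_t-m)$, where

$$
M(z)=z\{\Phi(z)-\alpha\}+\phi(z),\qquad M'=\Phi-\alpha,\qquad M''=\phi .
$$

In particular, $M$ is convex and $1$-Lipschitz. The cost of smoothing is

$$
\Delta(z):=M(z)-\ell_\alpha(0,z)=\phi(z)-|z|\Phi(-|z|),
$$

which is positive and decreasing in $|z|$. For fixed scores, $G_t(\kappa):=\partial\psi_t(\kappa)/\partial\kappa$ satisfies $G_1=0$ and

$$
G_{t+1}=\{1-\kappa\phi(r_t-\psi_t)\}G_t+\Phi(r_t-\psi_t)-\alpha. \tag{3}
$$

### A.1 Supporting lemma

**Lemma 7.** *All means lie in $\mathcal I=[z_\alpha-\bar\kappa,R+z_\alpha+\bar\kappa]$. Moreover,*

$$
|\psi_t(\kappa)-\psi_t(\kappa')|\le b+t|\kappa-\kappa'|,\qquad
b=\begin{cases}0,&\varepsilon\le0,\\ 7\sqrt\varepsilon,&0<\varepsilon\le1/3,\\ \bar\kappa,&\varepsilon>1/3.\end{cases} \tag{4}
$$

*Proof.* The first claim is the boundedness lemma of Jun and Ohn (2026). It holds because each step has size at most $\bar\kappa$, is positive below $z_\alpha$, and is negative above $R+z_\alpha$.

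Let $F(\psi)=\psi+\kappa\{\Phi(r-\psi)-\alpha\}$. An interval of length $d>0$ has standard normal mass at most $d\phi(0)g(d)$, where $g(d)=\int_0^1e^{-d^2s^2/8}\,ds$. Hence

$$
-\min\bigl[\bar\kappa,\ \{(2+\varepsilon)g(d)-1\}d\bigr]\le F(\psi+d)-F(\psi)\le d .
$$

We claim that $|F(\psi+d)-F(\psi)|\le\max\{d,b\}$. This is immediate for $\varepsilon\le0$ and for $\varepsilon>1/3$. In the remaining case, note that $g$ is decreasing and $g(d)\le1-d^2/48$ for $d^2\le8$. Thus $(2+\varepsilon)g(d)\le2$ if $d^2\ge24\varepsilon$, while $(1+\varepsilon)d\le7\sqrt\varepsilon$ otherwise. This proves the claim.

Changing $\kappa$ to $\kappa'$ changes one update by at most $|\kappa-\kappa'|$, so (4) follows by induction. ∎

Partition $(0,\bar\kappa]$ into $T^2$ equal intervals, called *cells*. By (4),

$$
|\psi_t(\kappa)-\psi_t(\kappa')|\le b+\bar\kappa/T\qquad\text{for }t\le T\text{ and }\kappa,\kappa'\text{ in one cell}. \tag{5}
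$$

### A.2 Proof of Theorem 1

Constants in this proof may depend on all parameters except $T$. Let $\mu=\phi(R+|z_\alpha|+\bar\kappa)$. On $\mathcal I$, the function $m\mapsto M(r_t-m)$ is $\mu$-strongly convex and $1$-Lipschitz, and hence $\mu$-exp-concave.

**Step 1: Upper bound.** Choose one expert per cell, and let $m_t$ be the exponentially weighted average of their means, with rate $\mu$. By the intermediate value theorem, $m_t=\psi_t(\kappa_t)$ for some $\kappa_t\in(0,\bar\kappa]$. Announcing $q_{t,\kappa_t}$ gives $V_T\le2\mu^{-1}\log T+\bar\kappa$, by Section 2.3 and (5).

**Step 2: A family of score distributions.** Fix a compact interval $I_0\subset(z_\alpha,R+z_\alpha)$ containing $\psi_1$ in its interior. On $I_0$, set

$$
p(x)=\frac{\alpha-\Phi(-x)}{\Phi(R-x)-\Phi(-x)},
$$

and extend $p$ continuously by constants. It is Lipschitz and bounded away from $0$ and $1$.

Let $h=T^{-3/4}$, with $T$ large. For $\kappa\in[h,3h]$, define $P_\kappa$ by setting $r_j=R$ with conditional probability $p(\psi_j(\kappa))$, and $r_j=0$ otherwise. Write $\xi_j=\Phi(r_j-\psi_j(\kappa))-\alpha$. When $\psi_j(\kappa)\in I_0$, the variable $\xi_j$ has conditional mean zero and $|\xi_j|\ge c$. By Azuma's inequality for the stopped process, the probability that $\psi_j(\kappa)$ leaves $I_0$ by time $T$ is at most $2e^{-c\sqrt T}$.

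Fix an aggregator, and let $m_t\in\mathcal I$ be the mean of $q_t$. By convexity, $L_t(q_t)\ge M(r_t-m_t)$. When $\psi_t(\kappa)\in I_0$, it minimizes the conditional expectation of $M(r_t-\cdot)$. Strong convexity therefore gives, uniformly in $t$ and $\kappa$,

$$
\mathbb E_\kappa[L_t(q_t)-L_t(q_{t,\kappa})]\ge\frac\mu2\mathcal E_t(\kappa)-o(1/T),\qquad
\mathcal E_t(\kappa):=\mathbb E_\kappa\{m_t-\psi_t(\kappa)\}^2 . \tag{6}
$$

**Step 3: Separation of nearby experts.** Fix $t\in[T^{7/8},T]$ and $\kappa\in[h,2h]$. Let $\delta=\vartheta\sqrt{h/t}\le h$, where $\vartheta\in(0,1]$ is chosen below. The constants in this step do not depend on $\vartheta$. By the mean value theorem, $e_j=\{\psi_j(\kappa+\delta)-\psi_j(\kappa)\}/\delta$ satisfies

$$
e_1=0,\qquad e_{j+1}=\beta_je_j+\xi_j,\qquad 1-3h\le\beta_j\le1-\mu h .
$$

In particular, $|e_j|\le1/(\mu h)$. When $\psi_j(\kappa)\in I_0$, the conditional mean of $\beta_j^i\xi_j$ equals that of $(\beta_j^i-1)\xi_j$. Accounting for the exit probability, we get

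$$
|\mathbb E_\kappa[\beta_j^ie_j^i\xi_j]|\le9h\,\mathbb E_\kappa|e_j|^i+o(1),\qquad i=1,3. \tag{7}
$$

Expanding the square gives $\mathbb E_\kappa e_{j+1}^2\le(1-\mu h)\mathbb E_\kappa e_j^2+C$, so $\mathbb E_\kappa e_j^2\le C/h$. Expanding the fourth power and using $h|e_j|^3\le e_j^2/\mu$ gives $\mathbb E_\kappa e_{j+1}^4\le(1-\mu h)\mathbb E_\kappa e_j^4+C/h$, so $\mathbb E_\kappa e_j^4\le C/h^2$.

The second-moment bound makes the right side of (7) equal to $o(1)$ for $i=1$. Thus $\mathbb E_\kappa e_{j+1}^2\ge(1-6h)\mathbb E_\kappa e_j^2+c$. Since $th\to\infty$, this yields $\mathbb E_\kappa e_t^2\ge c/h$. By the Paley–Zygmund inequality, for some $c_1>0$,

$$
P_\kappa(|e_t|\ge c_1/\sqrt h)\ge c_1 .
$$

**Step 4: Two-point comparison.** The Kullback–Leibler divergence from $P_\kappa$ to $P_{\kappa+\delta}$, restricted to the first $t-1$ scores, is at most $C\delta^2\sum_{j<t}\mathbb E_\kappa e_j^2\le C\vartheta^2$. By Pinsker's inequality, a small fixed $\vartheta$ makes their total variation distance at most $c_1/2$. Integrate

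$$
\{m_t-\psi_t(\kappa)\}^2+\{m_t-\psi_t(\kappa+\delta)\}^2\ge\delta^2e_t^2/2
$$

against the minimum of the two laws. This gives

$$
\mathcal E_t(\kappa)+\mathcal E_t(\kappa+\delta)\ge c_1^3\delta^2/(4h)\gtrsim1/t .
$$

Integrating over $\kappa\in[h,2h]$ shows that the average of $\mathcal E_t$ over $[h,3h]$ is at least $c/t$. Averaging (6) over $[h,3h]$ and summing over $t$ proves

$$
V_T\ge c\sum_{T^{7/8}\le t\le T}t^{-1}-o(1)\gtrsim\log T. \qquad∎
$$

### A.3 Proof of Theorem 2

We construct one learner per cell and combine these $T^2$ learners by exponential weights. In each round their losses differ by at most $R+2\bar\kappa$, so combining them costs at most $(R+2\bar\kappa)\sqrt{T\log T}$. It remains to bound the regret within a cell.

If $\varepsilon\le0$ or $\varepsilon>1/3$, follow any fixed expert in the cell. By (5), the regret is at most $bT+\bar\kappa$. This proves both bounds in these cases, since $\bar\kappa\le18\varepsilon\le72\varepsilon^2/(1+\varepsilon)$ for $\varepsilon>1/3$.

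Now let $0<\varepsilon\le1/3$, so that $5<\bar\kappa<6$. Use exponential weights $\omega_t$ on the cell, with a uniform prior and rate $\lambda$. Call round $t$ *expanding* if $\kappa\phi(r_t-\psi_t(\kappa))>2$ for some $\kappa$ in the cell, and let $n_e$ be the number of such rounds.

By (3), $|G_t|\le Te^{\varepsilon n_e}$ on the cell. Every rate in the cell thus belongs to a subinterval of prior mass $e^{-\varepsilon n_e}$ on which the cumulative loss varies by at most $\bar\kappa$. By (2) and (5), the regret within the cell is at most

$$
\bar\kappa+\frac{\varepsilon n_e}{\lambda}+\frac{\lambda T}{8}\left(7\sqrt\varepsilon+\frac6T\right)^2 . \tag{8}
$$

With $\lambda=1$, this is at most $C\varepsilon T+C$, which proves the bound on $V_T$.

For $U_T$, announce instead the law of $\psi_t(\kappa)$ under $\kappa\sim\omega_t$. This lowers the loss by $\int\Delta(r_t-\psi_t(\kappa))\,\omega_t(d\kappa)\ge0$. In an expanding round, some mean in the cell is within $1$ of $r_t$, so all are within $9$ by (5). The total saving is therefore at least $\Delta(9)n_e$. The choice $\lambda=\varepsilon/\Delta(9)$ makes this saving cancel the second term of (8), leaving at most $C\varepsilon^2T+C$. ∎

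### A.4 Proof of Theorem 3

We construct a random score sequence that does not depend on the learner, and bound the expected regret from below. Unspecified constants depend only on $\alpha$. The constant $C_0$ may depend on everything except $T$ and the learner, and may change between occurrences.

**Step 1: Parameters.** Set

$$
\begin{gathered}
a=\min\{\alpha,1-\alpha\},\qquad m=\lceil8/\varepsilon\rceil,\qquad w=\frac12\sqrt{\frac{\varepsilon}{1+\varepsilon}},\\
W=(1+\varepsilon)w,\qquad v=\frac{w}{2e^8},\qquad u=\left(2+\frac{\varepsilon}{12}\right)v .
\end{gathered}
$$

These satisfy

$$
2/9\le mw^2\le2,\qquad W\asymp\bar\kappa/\sqrt m,\qquad u\le W\le\bar\kappa,\qquad u-v\gtrsim W. \tag{9}
$$

For an integer $n\ge2m/a$, to be chosen later, let

$$
N=\lceil20n/a\rceil,\qquad B=\bar\kappa N^2,\qquad D=W+\sqrt{2\log(\bar\kappa N^4)} .
$$

Then

$$
\bar\kappa\phi(D-W)\le N^{-4},\quad\Phi(-D)\le a/8,\quad W+1\le D\le B,\quad D\lesssim\bar\kappa\sqrt{\log n}. \tag{10}
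$$

Assume for now that $R\ge200B/a$. Choose $x^\circ\in\{R/3,2R/3\}$ with $|x^\circ-\psi_1|\ge R/6$.

Let $K_0$ be any nondegenerate closed interval with right endpoint $\bar\kappa$ on which $\kappa\phi(0)\ge2+3\varepsilon/4$. All rates used below lie in $K_0$, which accounts for the last assertion of the theorem. They satisfy $\kappa\ge\bar\kappa/2$. Since $e^{-d^2/2}\ge1-d^2/2$, they also satisfy

$$
1+\varepsilon/2\le\kappa\phi(d)-1\le1+\varepsilon\qquad\text{for }|d|\le w. \tag{11}
$$

**Step 2: Propagation of an interval of experts.** We maintain a closed interval $J\subset K_0$ and a *reference rate* $k\in J$. Write

$$
x_t=\psi_t(k),\qquad d_t(\kappa)=\psi_t(\kappa)-x_t .
$$

Scores have the form $r_t=x_t+z_t$. A round is *near* if $z_t=0$ and *far* if $z_t=\pm D$. With $\xi_t=\Phi(z_t)-\alpha$, the reference mean moves by $k\xi_t$. In a far round, $\xi_t$ has the sign of $z_t$ and $|\xi_t|\ge a/2$.

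**Lemma 8.** *Suppose that $|G_s|\ge4N^2$ and $|d_s|\le v$ on $J$. Keep $k$ fixed for at most $N$ further near or far rounds, of which at most $m$ are near. Then the following hold on $J$.*

1. *We have $|d_t|\le W$ throughout, and $|d_t|\le w$ at the start of each near round.*
2. *A far round multiplies each of $G_t$ and $d_t$ by a factor in $[1-N^{-2},1+N^{-2}]$.*
3. *A near round multiplies each by a negative factor with modulus in $[(1+\varepsilon/2)(1-N^{-2}),\,(1+\varepsilon)(1+N^{-2})]$.*
4. *If exactly $m$ rounds are near, the moduli of both grow overall by a factor of at least $3+\varepsilon/12$.*

*Proof.* We use induction on the round, together with $(1-N^{-2})^N\ge3/4$ and $(1+N^{-2})^N\le4/3$. The factors from earlier rounds give $|G_t|\ge3N^2$. Before a near round they give

$$
|d_t|\le\tfrac43(1+\varepsilon)^{m-1}v\le\tfrac43e^8v\le w,
$$

and at any time they give $|d_t|\le(1+\varepsilon)w=W$.

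Divide (3) by $G_t$. The additive term contributes at most $1/(3N^2)$, so (10) and (11) give the stated factors for $G_t$. Since $G_t$ is continuous and nonzero on $J$, it has constant sign there. The identity $d_t(\kappa)=\int_k^\kappa G_t$ then gives the same bounds for $d_t$.

Finally, $m\varepsilon\ge\max\{8,\varepsilon\}\ge6+\varepsilon/4$. Therefore $\frac34(1+\varepsilon/2)^m\ge\frac34(4+\varepsilon/8)\ge3+\varepsilon/12$. ∎

Call the state at time $s$ *ready with width $v'$* if

$$
|G_s|\ge4N^2\text{ on }J,\qquad d_s(J)=[-v',v'],\qquad|x_s-x^\circ|\le B+W .
$$

**Step 3: One block.** For $p\in\{0,a\}$, let $Q_p$ put mass $p$ at $0$, and masses

$$
\frac{\alpha-p/2-(1-p)\Phi(-D)}{1-2\Phi(-D)},\qquad
\frac{1-\alpha-p/2-(1-p)\Phi(-D)}{1-2\Phi(-D)}
$$

at $D$ and $-D$, respectively. By (10), this is a probability distribution, and $\mathbb E_{Q_p}[\Phi(z)-\alpha]=0$. Starting from a ready state with width $v$, a block has four stages.

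1. *Stretching.* Draw $z_t$ independently from $Q_a$, stopping after $m$ near rounds or $n$ draws, whichever comes first. If fewer than $m$ rounds were near, add the missing near rounds deterministically. Call these rounds *forced*.
2. *Testing.* Draw $n$ independent values $z_t$ from $Q_0$. Let $S$ be the sum of their $\xi_t$.
3. *Return.* While $|x_t-x^\circ|>B$, play the far round that moves $x_t$ toward $x^\circ$.
4. *Selection.* Let $\sigma$ be the sign of $S$, with $\sigma=1$ at zero. Retain the rates whose current offset $d$ satisfies $\sigma d\in[u-v,u+v]$. The new reference is the rate with offset $\sigma u$.

The first two stages take at most $3n$ rounds, during which $|x_t-x^\circ|\le B+4n\bar\kappa\le2B$. Each return step has size between $a\bar\kappa/4$ and $\bar\kappa$. The block therefore has at most $3n+16n/a+1\le N$ rounds. All its scores are within $3B$ of $x^\circ$, so they lie in $[0,R]$.

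By Lemma 8, the offsets before selection are strictly monotone in $\kappa$ and cover $[-u-v,u+v]$. Selection is thus well defined and produces another ready state with width $v$.

**Step 4: Initialization.** Take $k$ in the interior of $K_0$. Play far rounds toward $x^\circ$ until $|x_t-x^\circ|\le\bar\kappa$. These scores lie in $[0,R]$, because $\psi_1\in(z_\alpha,R+z_\alpha)$ and $|z_\alpha|\le D\le R/3$.

This takes $j\ge R/(6\bar\kappa)-1$ rounds, all with the same $\xi_t$. By (3) and (10),

$$
|G_{j+1}(k)|\ge\frac a2\sum_{i=0}^{j-1}(1-N^{-4})^i\ge\frac a4\min\{j,N^4/2\}>4N^2 .
$$

By continuity, a small interval around $k$ gives a ready state with some width $v'\in(0,v]$. Now play $m$ near rounds and a return stage, keeping $k$ fixed. By Lemma 8, we can shrink $J$ to obtain a ready state with width $\min\{3v',v\}$. Repeating this reaches width $v$ after a deterministic number $T_0$ of rounds, independent of $T$.

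From then on, run blocks indefinitely. Their intervals are nested and compact, so they contain a common rate $\kappa^\star$. This is our comparator, and we now write $d_t=d_t(\kappa^\star)$.

Let $P\ge(T-T_0)/N$ be the number of blocks begun by time $T$. Complete the last block, letting the learner follow the reference after time $T$. Adding these rounds and omitting initialization can increase the regret by at most $C_0$. The event that a block is among the first $P$ is determined before that block begins. Hence conditional bounds per block can be summed with the factor $\mathbb E P$.

**Step 5: The comparator's gain.** Call a round *random* if $z_t$ is drawn from $Q_a$ or $Q_0$. In such a round, decompose the regret as

$$
\{L_t(q_t)-M(z_t)\}+\{M(z_t)-M(z_t-d_t)\}. \tag{12}
$$

By Taylor's theorem, the second term is at least $d_t\xi_t-w^2$ in a near round, and at least $d_t\xi_t-W^2\phi(D-W)$ in a far round. By (9) and (10), these remainders total at most $CW\sqrt m$ per block.

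The offsets $d_t$ depend on future scores through $\kappa^\star$. We therefore bound $\sum d_t\xi_t$ pathwise, by quantities that depend only on the current block.

Consider first the $\nu$ random rounds of the stretching stage, for which $\mathbb E\nu\le m/a$. Let $s_t$ be $+1$ or $-1$ according as the number of earlier near rounds in the block is even or odd. By Lemma 8, $d_t$ equals $s_t|d_t|$ up to one sign common to the block. Also, $|d_t|\le W$, and $|d_t|$ decreases by at most $W/N^2$ per round. Its total variation is thus at most $2W$. Summation by parts gives

$$
\Bigl|\sum d_t\xi_t\Bigr|\le3W\max_{j\le\nu}|Z_j|,
$$

where $Z_j$ is the sum of the first $j$ terms $s_t\xi_t$. The process $Z_j$ is a martingale with increments bounded by one. By Doob's inequality, the conditional mean of the right side is at most $6W\sqrt{m/a}$.

During testing, each $d_t$ is within $W/N$ of its value just before selection, since all intervening rounds are far. As $\kappa^\star$ survives selection, the testing rounds satisfy

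$$
\sum d_t\xi_t\ge(u-v)|S|-W .
$$

We have $\mathbb ES^2\ge na^2/4$ and $\mathbb ES^4\le3n^2$. Hölder's inequality gives

$$
\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\gtrsim\sqrt n .
$$

Consequently, the second terms of (12) contribute in expectation at least

$$
W(c\sqrt n-C\sqrt m)\,\mathbb EP. \tag{13}
$$

**Step 6: The learner's advantage.** Condition on the past in a random round. The convex function $y\mapsto\mathbb EM(z_t-y)$ has derivative $-\mathbb E\xi_t=0$ at zero. For every mixture of unit-variance Gaussians, the first term of (12) therefore has nonnegative conditional mean.

For an arbitrary predictor, use $\ell_\alpha(\theta,r)=\max_{g\in[-\alpha,1-\alpha]}g(r-\theta)$. Taking $g=\xi_t$ shows that, for every $\theta$,

$$
\mathbb E\ell_\alpha(\theta,r_t)\ge\mathbb E[\xi_t(x_t+z_t-\theta)]=\mathbb E[\xi_tz_t]=\mathbb EM(z_t)-\mathbb E\phi(z_t).
$$

The sum of $\phi(z_t)$ over a block is at most $m\phi(0)+N\phi(D)\le2m$. Thus the first terms of (12) contribute at least $-2m\,\mathbb EP$ for an arbitrary predictor.

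**Step 7: Forced and return rounds.** The regret in each of these rounds is at least $-(D+W+1)\ge-2D$, because the learner's loss is nonnegative. By Hoeffding's inequality and $m\le an/2$, the conditional mean number of forced rounds in a block is at most

$$
f:=me^{-a^2n/2}\lesssim1/n .
$$

To count return rounds, use the potential $(x_t-x^\circ)^2\in[0,4B^2]$. A random round increases it by at most $\bar\kappa^2$ in conditional mean. A forced round increases it by at most $4B\bar\kappa$, and a selection by at most $4BW$. A return round decreases it by at least $a\bar\kappa B/4$. Hence

$$
\mathbb E[\text{number of return rounds}]\le
\frac{4B^2+(2n\bar\kappa^2+4B\bar\kappa f+4BW)\,\mathbb EP}{a\bar\kappa B/4}.
$$

Both $n\bar\kappa/B$ and $f$ are $O(1/n)$, and $1/n\lesssim W/\bar\kappa$ by (9). The expected number of forced and return rounds is therefore at most $C_0+C(W/\bar\kappa)\mathbb EP$. By (10), their expected contribution to the regret is at least

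$$
-C_0-CW\sqrt{\log n}\;\mathbb EP. \tag{14}
$$

**Step 8: Choice of $n$.** Combining (13), Step 6 and (14), we obtain

$$
\mathbb E\mathcal R_T\ge\bigl\{W(c\sqrt n-C\sqrt m-C\sqrt{\log n})-2m\chi\bigr\}\mathbb EP-C_0,
$$

where $\chi=0$ for Gaussian mixtures and $\chi=1$ for arbitrary predictors.

Take $n=C_1m$ in the first case and $n=C_1m^3$ in the second, where $C_1$ is a sufficiently large integer depending only on $\alpha$. Since $W\gtrsim m^{-1/2}$, the expression in braces is at least $cW\sqrt n/2$ in both cases. Using $P\ge(T-T_0)/N$ and $N\asymp n$ gives

$$
\mathbb E\mathcal R_T\ge c\,\frac{W}{\sqrt n}\,T-C_0 .
$$

Now $m\asymp(1+\varepsilon)/\varepsilon$ and $W\asymp(1+\varepsilon)/\sqrt m$. Thus $W/\sqrt n\asymp\varepsilon$ in the first case, and $W/\sqrt n\asymp\varepsilon^2/(1+\varepsilon)$ in the second.

Finally, $B\asymp(1+\varepsilon)n^2$ is of order $\varepsilon+\varepsilon^{-2}$ in the first case and $\varepsilon+\varepsilon^{-6}$ in the second. The assumption $R\ge200B/a$ therefore follows from the stated conditions. Restoring the scale $\tau$ completes the proof. ∎

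## Appendix B. Proofs for Section 5

### B.1 Proof of Corollary 4

By Lemma 7, the experts' losses in a round differ by at most $R+2\bar\eta\tau^2$. Run exponential weights on the $K$ given experts. Apply Theorem 3(i) to this aggregator, and subtract its regret bound against the grid. ∎

### B.2 Proof of Corollary 5

The map $m\mapsto\Lambda_t(\mathsf N(m,\tau^2))$ is $1$-Lipschitz. For $\varepsilon\le0$, combine (5) with the bound $\gamma^{-1}\log K$ for $K=T^2$ experts.

For the lower bound, Jensen's inequality gives $\Lambda_t(q_{t,\eta})\le L_t(q_{t,\eta})$. Since $\ell_\alpha$ is $1$-Lipschitz, Gaussian concentration gives

$$
\mathbb E_{\theta\sim q_{t,\eta}}[e^{-\gamma\ell_\alpha(\theta,r_t)}]\le\exp\{-\gamma L_t(q_{t,\eta})+\gamma^2\tau^2/2\}.
$$

Integrating over $\omega_t$ and applying Hoeffding's lemma yields

$$
\Lambda_t(q_t)\ge L_t(q_t)-\gamma\{\tau^2/2+(R+2\bar\eta\tau^2)^2/8\}.
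$$

Under the condition of Theorem 3(i), the subtracted term is at most $C\gamma R^2$. Hence $V_T^\Lambda\ge V_T-C\gamma R^2T$, and the claim follows. ∎

### B.3 Proof of Corollary 6

If $AH\le2$, each projected gradient step is nonexpansive. Iterates with step sizes $s$ and $s'$ then differ by at most $t|s-s'|$ at time $t$. A uniform grid of $T^2$ step sizes has cumulative approximation error at most $A$. Exponential weights on this grid, together with convexity, gives the upper bound.

If $AH>2$, set $\alpha=1/2$, $\tau=\phi(0)/H$ and $\bar\eta=A/\tau^2$, so that $\varepsilon=AH-2$. The losses $m\mapsto L_t(\mathsf N(m,\tau^2))$ are convex, $1$-Lipschitz and $H$-smooth, and (1) is gradient descent on them. Choose $R$ as in Theorem 3(i), and choose $\mathcal K$ to contain all iterates, using Lemma 7. Projection is then inactive. A possibly randomized prediction $m_t$ corresponds to a mixture of the laws $\mathsf N(m,\tau^2)$, so Theorem 3(i) applies. ∎
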